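# Relative concentration for the spectrum of kernel matrices by counting eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Araya Valdivia's relative concentration inequality for the individual eigenvalues of a possibly indefinite kernel matrix. Sylvester's law of inertia expresses the number of eigenvalues above a threshold through a weighted Gram matrix of the eigenfunctions. The weights are free, and with a suitable choice one application of the matrix Bernstein inequality finishes the proof. No $U$-statistics are needed. The argument gives explicit constants and a smaller variance term, which involves only the eigenfunctions whose eigenvalues have the modulus under consideration.

## 1 Introduction

Kernel PCA, spectral clustering and spectral methods for networks all work with a matrix obtained by evaluating a symmetric kernel on a random sample. After normalization, its eigenvalues approximate those of an integral operator [10]. Since the limiting eigenvalues tend to zero, an error bound common to all of them says little about most of the spectrum. One therefore looks for *relative* bounds, which are proportional to the eigenvalue being estimated.

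The main theorem of Araya Valdivia [2, Theorem 1] is a bound of this kind, of order $|\lambda_i|n^{-1/2}$. It allows eigenvalues of both signs, as network models require. Its proof truncates the kernel at a rank $R(i)$, splits the residual matrix along the span of the sampled eigenfunctions, and applies Ostrowski's theorem and the matrix Bernstein inequality. Most of the work goes into the residual, which requires decoupling, exponential inequalities for $U$-statistics of orders two [5] and three [1], and a separate trace estimate.

Our proof removes that work. We truncate so far out that the residual is negligible for trivial reasons, and we count eigenvalues above a threshold. Each eigenfunction can be rescaled without changing this count. We give weight one to the eigenfunctions of interest and small weights to all the others. Together, the others then add at most $1$ to the variance term and at most $1$ to the dimension factor.

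### Overview

Section 2 fixes the setting and discusses earlier work. Section 3 states the results and the steps of the argument. Section 4 compares the rates with those of [2], and Section 5 gives examples that explain the form of the statements. Proofs are in the Appendix, where Sections A.1–A.5 prove the main theorem.

### Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\lesssim$ hides a constant, which in $\lesssim_\alpha$ may also depend on $\alpha$. For self-adjoint $A$, let $N(A,t)$ be the number of eigenvalues strictly larger than $t$, with multiplicity. We use Weyl's inequality [7] for symmetric matrices in the form

$$
\|A-A'\|\le h\quad\Longrightarrow\quad N(A',t+h)\le N(A,t)\le N(A',t-h). \tag{1}
$$

## 2 Preliminaries

Let $(\Omega,\mu)$ be a probability space and let $W:\Omega^2\to\mathbb R$ be symmetric, measurable and square integrable. The operator $T_Wf=\int W(\cdot,y)f(y)\,d\mu(y)$ is compact and self-adjoint. List its nonzero eigenvalues with multiplicity so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and let $\phi_k$ be corresponding orthonormal eigenfunctions. Then

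$$
W(x,y)=\sum_k\lambda_k\phi_k(x)\phi_k(y)\qquad\text{in }L^2(\mu\times\mu). \tag{2}
$$

For independent $X_1,\dots,X_n$ with law $\mu$, put

$$
T_n=\Big(\frac1nW(X_a,X_b)\Big)_{a,b\le n}.
$$

Its eigenvalues $\lambda_k(T_n)$ are also listed by decreasing modulus. Finite lists are padded with zeros, but sums over $k$ run only over nonzero $\lambda_k$.

### 2.1 Related work

Finite rank truncation was used by Koltchinskii and Giné [10], who proved convergence and limit theorems for the spectrum of $T_n$. Braun [4] combined it with Ostrowski's theorem to obtain relative bounds for positive kernels, up to an additive truncation error. Barzilai and Shamir [3] give short proofs of Ostrowski type for covariance matrices in finite dimension.

The closest ideas come from the study of empirical covariance operators. Reiß and Wahl [12] locate eigenvalues by bounding a diagonally weighted perturbation; see also [9, Proposition 1]. Wahl [15, Lemma 2] weights the eigenspace of interest separately from the others. Stankewitz and Wahl [13] combine such weights with an operator Bernstein inequality and perturbation expansions. For positive Mercer kernels they obtain a leading error term that depends on a single eigenspace. Our use of weights is borrowed from this line of work.

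Those arguments reach kernel matrices through a self-adjoint covariance operator with the same nonzero spectrum, a reduction that uses positivity of the kernel. We replace it with Haynsworth's inertia formula [6], used as a finite-dimensional Birman–Schwinger principle. This device is also classical. Our contribution is to observe that, with the weights (6) below, it proves the theorem of [2] directly.

## 3 Main results

As in [2], we assume

$$
\Big\|\sum_k|\lambda_k|\phi_k^2\Big\|_\infty<\infty, \tag{H}
$$

and for $\lambda_i\neq0$ we define

$$
\mathcal V_1(R)=\Big\|\sum_{k\le R}\phi_k^2\Big\|_\infty,\qquad
R(i)=\min\Big\{R\in\mathbb N:\ |\lambda_i|>\sum_{k>R}|\lambda_k|\vee\sqrt{R\sum_{k>R}\lambda_k^2}\Big\}.
$$

If $\lambda_i$ is the $j$-th term of its sign in the list $(\lambda_k)$, let $\hat\lambda_i$ be the $j$-th term of that sign in $(\lambda_k(T_n))$, or $0$ if there is none.

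**Theorem 1.** *Let $W:\Omega^2\to[0,1]$ be a kernel satisfying* (H). *Fix $i$ with $\lambda_i\ne0$ and $\alpha\in(0,1)$. There is $n_0$ such that for every $n\ge n_0$, with probability larger than $1-\alpha$,*

$$
|\lambda_i(T_n)-\lambda_i|\le 15\,|\lambda_i|\sqrt{\frac{\mathcal V_1(R(i))\log(R(i)/\alpha)}{n}}, \tag{3}
$$

*provided $-\lambda_i$ is not also an eigenvalue of $T_W$. With or without this proviso, the same bound holds for $|\hat\lambda_i-\lambda_i|$ and for $\big||\lambda_i(T_n)|-|\lambda_i|\big|$.*

This is [2, Theorem 1], with two points made precise.

**Remark 1 (opposite eigenvalues).** The proviso does not appear in [2], but it is necessary. If both $\lambda_i$ and $-\lambda_i$ are eigenvalues, ordering by modulus may match eigenvalues of opposite signs, and (3) can fail (Section 5.1). The last sentence of the theorem covers this case.

**Remark 2 (the threshold $n_0$).** Our $n_0$ depends on $\alpha$, as does the one constructed in the proof in [2]. When $R(i)/\alpha\ge2$, it is given explicitly by (7) below and is logarithmic in $1/\alpha$. In the same range one can take $n_0=1$ for all $\alpha$, if the constant $15$ is allowed to depend on $W$ and $i$ (Section A.5). An absolute constant and a threshold independent of $\alpha$ cannot be had together (Section 5.2).

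The method also gives rates when $i$ varies with $n$. Following [2], suppose that $|\lambda_k|\le Cf(k)$ and that the eigenfunctions are bounded as in one row of this table.

| Hypothesis | $f(k)$ | Bound on $\lVert\phi_k\rVert_\infty$ | Parameters | $v(i)$ |
|---|---|---|---|---|
| $\mathrm H_1$ | $k^{-\delta}$ | $Ck^s$ | $s\ge0,\ \delta>2s+1$ | $i^{2s+1}\log(2i)$ |
| $\mathrm H_2$ | $e^{-\delta k}$ | $Ck^s$ | $s\ge0,\ \delta>0$ | $i^{2s+1}\log(2i)$ |
| $\mathrm H_3$ | $e^{-\delta k}$ | $Ce^{sk}$ | $\delta>2s>0$ | $e^{2si}$ |

**Theorem 2.** *Assume $\mathrm H_1$, $\mathrm H_2$ or $\mathrm H_3$, and suppose that $W(x,x)=\sum_k\lambda_k\phi_k^2(x)$ almost everywhere. For all $i,n\ge1$ and $\alpha\in(0,1)$, with probability larger than $1-\alpha$,*

$$
\big||\lambda_i(T_n)|-|\lambda_i|\big|\lesssim_\alpha f(i)\min\Big\{1,\sqrt{v(i)/n}\Big\}.
$$

*The constant depends only on $\alpha,C,\delta,s$.*

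Theorem 2 is a by-product and plays no part in the proof of Theorem 1.

### 3.1 Three step approach: approximation, counting and concentration

Fix any $K$ such that

$$
\sum_k|\lambda_k|\phi_k^2(x)\le K\quad\text{and}\quad|W(x,x)|\le K\qquad\text{for almost every }x. \tag{4}
$$

Such a $K$ exists under the hypotheses of either theorem. Integrating gives $\sum_k|\lambda_k|\le K$.

**Approximation step.** Let $T^{(m)}$ be the matrix with entries $\frac1n\sum_{k\le m}\lambda_k\phi_k(X_a)\phi_k(X_b)$. If $W$ has finite rank, "$m$ large" will mean that $m$ is the rank.

**Lemma 3.** *Fix $n$ and $\beta>0$. For $m$ large, $\|T_n-T^{(m)}\|\le3K/n$ with probability at least $1-\beta$.*

No later estimate depends on $m$, so we may take it as large as we like.

**Counting step.** Choose any positive weights $w_1,\dots,w_m$ and set

$$
z(x)=\big(\sqrt{w_k}\,\phi_k(x)\big)_{k\le m},\qquad S=\operatorname{diag}(\lambda_k/w_k),\qquad D=\operatorname{diag}(w_k).
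$$

Let $Z$ be the $n\times m$ matrix with rows $n^{-1/2}z(X_a)^T$. Then $T^{(m)}=ZSZ^T$ and $\mathbb E\,Z^TZ=D$. Put

$$
\eta=\|Z^TZ-D\|,\qquad d_k(t)=w_k\Big(1-\frac t{\lambda_k}\Big).
$$

The next lemma is deterministic, and its counts run over $k\le m$.

**Lemma 4.** *For every $t>0$,*

$$
\#\{k:d_k(t)>\eta\}\ \le\ N(T^{(m)},t)+\#\{k:\lambda_k<0\}\ \le\ \#\{k:d_k(t)>-\eta\}. \tag{5}
$$

*In particular, if $\eta<\min_k|d_k(t)|$, then $N(T^{(m)},t)=\#\{k:\lambda_k>t\}$.*

Replacing every $\lambda_k$ by $-\lambda_k$ gives the corresponding statement for $-T^{(m)}$, with the same $\eta$.

**Concentration step.** The matrix $Z^TZ$ is a sample second moment matrix, so the matrix Bernstein inequality applies to it.

**Lemma 5.** *If $\|z\|^2\le B$ almost everywhere and $\max_kw_k=1$, then for all $\varepsilon>0$,*

$$
\mathbb P(\eta\ge\varepsilon)\le8\Big(\sum_{k\le m}w_k\Big)\exp\Big(-\frac{n\varepsilon^2}{2B(1+\varepsilon/3)}\Big).
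$$

It remains to choose the weights. Write $\lambda=|\lambda_i|$ and

$$
I=\{k:|\lambda_k|=\lambda\},\qquad r=\#I,\qquad V=\Big\|\sum_{k\in I}\phi_k^2\Big\|_\infty .
$$

Let $g>0$ be the distance from $\lambda$ to $\{0\}\cup\{|\lambda_k|:k\notin I\}$. We take

$$
w_k=1\quad(k\in I),\qquad w_k=|\lambda_k|/K\quad(k\notin I). \tag{6}
$$

By (4), $\|z\|^2\le V+1$ and $\sum_kw_k\le r+1$, whatever $m$ is. This leads to a sharper form of Theorem 1.

**Proposition 6.** *Assume* (4), *let $\lambda_i\neq0$ and $\alpha\in(0,1)$, and suppose that*

$$
n\ge400\,(K/g)^2\,V\log(2r/\alpha). \tag{7}
$$

*Then all the conclusions of Theorem 1 hold with the right side of* (3) *replaced by*

$$
10\,|\lambda_i|\sqrt{\frac{V\log(2r/\alpha)}{n}}.
$$

## 4 Asymptotic rate analysis

For fixed $i$, Proposition 6 replaces $R(i)$ and $\mathcal V_1(R(i))$ by $r$ and $V$, which are never larger. If no other eigenvalue has the modulus of $\lambda_i$, the relative error is at most $10\|\phi_i\|_\infty\sqrt{\log(2/\alpha)/n}$. It is noted in [2] that the variance term there involves all eigenfunctions up to $R(i)$, whereas the limit law of [10] involves only $\phi_i$. Proposition 6 removes this discrepancy. The gap $g$ enters only the sample size requirement.

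For varying $i$, we compare Theorem 2 with the table in [2, Theorem 2].

- Under $\mathrm H_1$ with $s\ge1$, the three rates in that table have the form $i^{-\delta+c}n^{-1/2}$ with $c>s+\frac12$. Ours improves on each.
- Under $\mathrm H_3$, and under $\mathrm H_2$ with $s\geq 1$ and $i\ge n^{1/(2s)}$, we recover the stated rates.
- In the three remaining rows the stated rate is $f(i)\,i^{s+1/2}n^{-1/2}$, and ours has an extra factor $\sqrt{\log(2i)}$. Section 5.3 shows that this factor is needed if the constant depends only on $\alpha,C,\delta,s$.

Theorem 2 is thus not a verbatim version of that second result. It also compares moduli only, and it does not track the dependence on $\alpha$. Its condition on the diagonal is used implicitly in [2].

## 5 Illustrative examples

We write $n_x$ for the number of sample points equal to an atom $x$.

### 5.1 Opposite eigenvalues

Let $\mu$ be uniform on $\{1,2,3,4\}$. Set $W(1,1)=W(2,2)=W(3,4)=W(4,3)=1$ and $W=0$ elsewhere. The eigenvalues of $T_W$ are $\frac14,\frac14,\frac14,-\frac14$. Apart from zeros, those of $T_n$ are $n_1/n$, $n_2/n$ and $\pm\sqrt{n_3n_4}/n$.

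By symmetry, $\min(n_1,n_2)>\max(n_3,n_4)$ with probability tending to $1/6$, and then $\lambda_1(T_n),\lambda_2(T_n)\ge0$. With the same limiting probability $\max(n_1,n_2)<\min(n_3,n_4)$, and then $\lambda_3(T_n),\lambda_4(T_n)\ge0$. Whichever index $i$ is assigned to $-\frac14$, we get $|\lambda_i(T_n)-\lambda_i|\ge\frac14$ with probability at least $1/6-o(1)$.

### 5.2 Dependence of the threshold on $\alpha$

Let $\mu(\Gamma)=p\le\frac12$ and $\phi=(\mathbf 1_\Gamma-p)/\sqrt{p(1-p)}$. The kernel $W(x,y)=p+\frac p2\phi(x)\phi(y)$ takes values in $[0,1]$ and has eigenvalues $p$ and $p/2$. Here $R(1)=\mathcal V_1(1)=1$.

With probability $p^n$ the whole sample lies in $\Gamma$, and then $\lambda_1(T_n)-\lambda_1=(1-p)/2\ge\frac14$. For $\alpha=p^n/2$, the right side of (3) is at most $15p\sqrt{\log(2/p)}$. Hence, for small $p$ and every $n$, the bound fails at this $\alpha$. The same happens with any absolute constant in place of $15$.

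The restriction $R(i)/\alpha\ge2$ in Remark 2 cannot simply be dropped either. For $W=\mathbf 1_{\Gamma\times\Gamma}$ with $p$ irrational, $R(1)=1$ and the error is at least $\operatorname{dist}(p,\mathbb Z/n)>0$. For fixed $n$, the right side of (3) tends to $0$ as $\alpha\to1$.

### 5.3 The logarithm in Theorem 2

Let $q$ be a power of two, $i=2q$ and $p=\frac12q^{-2s-1}$. Take $q$ atoms of mass $1/(2q)$ and $q$ atoms of mass $p$. Put $W(x,x)=f(i)/\mu(\{x\})$ on these atoms and $W=0$ elsewhere, so that $\lambda_1=\dots=\lambda_i=f(i)$. A Hadamard basis on each group, with the first group listed first, gives eigenfunctions with sup norms $\sqrt2$ and $\sqrt2q^s$. Thus $\mathrm H_1$ or $\mathrm H_2$, according to the choice of $f$, holds with $C=\sqrt2$.

The eigenvalue $\lambda_i(T_n)$ is the smallest of the numbers $f(i)\,n_x/(n\mu(\{x\}))$. Taking a maximum over the second group,

$$
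\frac{\lambda_i-\lambda_i(T_n)}{f(i)}\ge\frac1{\sqrt{np}}\,\max_x\frac{np-n_x}{\sqrt{np}}.
$$

As $n\to\infty$, the maximum converges in law to $\max_x(G_x-c\bar G)$. Here the $G_x$ are $q$ independent standard normal variables, $\bar G$ is their average, and $c=1-\sqrt{1-qp}$. This limit exceeds $\sqrt{\log q}$ with probability tending to one as $q\to\infty$. The error is then at least of order $f(i)\sqrt{i^{2s+1}\log(i)/n}$.

## 6 Conclusion

The relative concentration theorem of [2] follows from an inertia identity and one Bernstein bound. The signs of the eigenvalues enter only through a deterministic diagonal matrix, so indefinite kernels cost no more than positive ones. Hypothesis (H) is what allows the rest of the spectrum to be absorbed by the weights.

## References

[1] R. Adamczak. Moment inequalities for $U$-statistics. *Ann. Probab.* 34 (2006).

[2] E. Araya Valdivia. Relative concentration bounds for the spectrum of kernel matrices. arXiv:1812.02108.

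[3] D. Barzilai and O. Shamir. Simple relative deviation bounds for covariance and Gram matrices. arXiv:2410.05754.

[4] M. L. Braun. Accurate error bounds for the eigenvalues of the kernel matrix. *J. Mach. Learn. Res.* 7 (2006), 2303–2328.

[5] E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II*, Birkhäuser, 2000.

[6] E. V. Haynsworth. Determination of the inertia of a partitioned Hermitian matrix. *Linear Algebra Appl.* 1 (1968), 73–81.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[8] D. Hsu, S. M. Kakade and T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.* 17 (2012), no. 14.

[9] M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. arXiv:1803.03868.

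[10] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli* 6 (2000), 113–167.

[11] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. arXiv:1112.5448.

[12] M. Reiß and M. Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. arXiv:1609.03779.

[13] B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373.

[14] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015), 1–230.

[15] M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

## Appendix A. Proofs

### A.1 Proof of Lemma 3

By (4), the diagonal part of $T_n-T^{(m)}$ has norm at most $2K/n$ almost surely. By (2), the off-diagonal part has expected squared Frobenius norm at most $\sum_{k>m}\lambda_k^2$, which tends to $0$. For $m$ large, Markov's inequality bounds its norm by $K/n$ with probability at least $1-\beta$. ∎

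### A.2 Proof of Lemma 4

Block elimination, using either diagonal block as the pivot, shows that

$$
\begin{pmatrix}-t\,\mathrm{Id}&Z\\Z^T&-S^{-1}\end{pmatrix}
$$

is congruent to each of

$$
\begin{pmatrix}ZSZ^T-t\,\mathrm{Id}&0\\0&-S^{-1}\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-t\,\mathrm{Id}&0\\0&t^{-1}Z^TZ-S^{-1}\end{pmatrix}.
$$

Congruent symmetric matrices have the same number of positive eigenvalues (Sylvester's law of inertia [7]). Hence

$$
N(T^{(m)},t)+\#\{k:\lambda_k<0\}=N(Z^TZ-tS^{-1},0).
$$

The matrix on the right is at distance $\eta$ from $D-tS^{-1}=\operatorname{diag}(d_k(t))$, so (1) gives (5).

If $\eta<\min_k|d_k(t)|$, both ends of (5) equal $\#\{k:d_k(t)>0\}$. The last claim follows because $d_k(t)>0$ exactly when $\lambda_k<0$ or $\lambda_k>t$. ∎

### A.3 Proof of Lemma 5

We use the matrix Bernstein inequality in its intrinsic dimension form, which goes back to [8, 11]. The following is [14, Theorem 7.7.1], applied to a sum and to its negative.

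> Let $Y_1,\dots,Y_n$ be independent centered symmetric random matrices with $\|Y_a\|\le B$ and $\sum_a\mathbb EY_a^2\preceq U$, where $U\ne0$. For $y\ge\|U\|^{1/2}+B/3$,
> $$\mathbb P\Big(\Big\|\sum_aY_a\Big\|\ge y\Big)\le8\,\frac{\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{y^2/2}{\|U\|+By/3}\Big).$$

For smaller $y>0$ the right side is at least $8/e>1$, so the bound holds for all $y>0$.

Take $Y_a=z(X_a)z(X_a)^T-D$. Both terms are positive semidefinite with norm at most $B$, so $\|Y_a\|\le B$. Also $\mathbb EY_a^2\preceq\mathbb E\,\|z\|^2zz^T\preceq BD$. Apply the inequality with $U=nBD$ and $y=n\varepsilon$, noting that $\|D\|=1$. ∎

### A.4 Proof of Proposition 6

Put $\varepsilon=5\sqrt{V\log(2r/\alpha)/n}$. Condition (7) says that

$$
4K\varepsilon\le g. \tag{8}
$$

Since $g\le\lambda\le K$, this gives $\varepsilon\le\frac14$ and $3\varepsilon\lambda<g$.

*The good event.* Integration gives $V\ge r\ge1$. Thus $n\varepsilon^2\ge1$ and $3K/n\le3K\varepsilon^2\le\varepsilon\lambda$. Take $m\ge\max I$ as in Lemma 3 with $\beta=\alpha/2$, and use the weights (6). They satisfy $\max_kw_k=1$, $\|z\|^2\le2V$ and $\sum_kw_k\le2r$. By Lemma 5,

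$$
\mathbb P(\eta\ge\varepsilon)\le16r\,e^{-n\varepsilon^2/(5V)}=16r\Big(\frac\alpha{2r}\Big)^5<\frac\alpha2.
$$

So with probability larger than $1-\alpha$,

$$
\|T_n-T^{(m)}\|\le\varepsilon\lambda\qquad\text{and}\qquad\eta<\varepsilon. \tag{9}
$$

The rest of the proof is deterministic. It uses only (8) and (9), and not the particular value of $\varepsilon$.

*Counting.* Suppose $\varepsilon\lambda\le|u-\lambda|\le3\varepsilon\lambda$. Then $u>0$ and

$$
|d_k(u)|\ \ge\ \frac{w_k}{|\lambda_k|}\,\big||\lambda_k|-u\big|\ \ge\
\begin{cases}|\lambda-u|/\lambda\ge\varepsilon,&k\in I,\\[2pt](g-3\varepsilon\lambda)/K\ge\varepsilon,&k\notin I.\end{cases}
$$

Moreover $|\lambda_k|\le\lambda-g<u$ for $k>m$. Lemma 4 therefore gives $N(T^{(m)},u)=N(T_W,u)$.

Let $t$ be either of $t_\pm=(1\pm2\varepsilon)\lambda$. Applying this equality at $u=t+\varepsilon\lambda$ and $u=t-\varepsilon\lambda$, and using (1), we get

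$$
N(T_W,t+\varepsilon\lambda)\le N(T_n,t)\le N(T_W,t-\varepsilon\lambda).
$$

The operator $T_W$ has no eigenvalue in $[t-\varepsilon\lambda,t+\varepsilon\lambda]$, so both ends equal $N(T_W,t)$. The same reasoning applies to $-W$. Thus

$$
N(\sigma T_n,t)=N(\sigma T_W,t)\qquad\text{for }\sigma\in\{1,-1\},\ t\in\{t_-,t_+\}. \tag{10}
$$

*Reading off the eigenvalues.* Add (10) over the two signs. Fewer than $i$ eigenvalues of $T_n$ have modulus above $t_+$, and at least $i$ have modulus above $t_-$. Hence $|\lambda_i(T_n)|\in(t_-,t_+]$.

Now let $\sigma$ be the sign of $\lambda_i$, and let $\lambda_i$ be the $j$-th eigenvalue of that sign. By (10), $N(\sigma T_n,t_+)<j\le N(\sigma T_n,t_-)$, so $\sigma\hat\lambda_i\in(t_-,t_+]$.

Finally, if $-\lambda_i$ is not an eigenvalue of $T_W$, then (10) shows that $-\sigma T_n$ has no eigenvalue in $(t_-,t_+]$. In that case $\lambda_i(T_n)$ has sign $\sigma$.

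Each of the three errors is therefore at most $2\varepsilon\lambda$. ∎

### A.5 Proof of Theorem 1

For $k>R(i)$ we have $|\lambda_k|\le\sum_{l>R(i)}|\lambda_l|<\lambda$. Hence $I\subseteq\{1,\dots,R(i)\}$, which gives $r\le R(i)$ and $V\le\mathcal V_1(R(i))$. If $R(i)/\alpha\ge2$, then $\log(2r/\alpha)\le2\log(R(i)/\alpha)$. The theorem then follows from Proposition 6, since $10\sqrt2<15$.

*The remaining case: $R(i)=1$ and $\alpha>\frac12$.* This needs a separate word only because $\log(1/\alpha)$ vanishes as $\alpha\to1$. Here $I=\{1\}$. Put $\varepsilon=3\sqrt{V\log(1/\alpha)/n}$ and $\beta=(\alpha-\alpha^2)/4$. Let $K_0$ satisfy (4), and use the weights (6) with some $K\ge K_0$.

Let $\xi$ be the $(1,1)$ entry of $Z^TZ-D$, and let $\Delta$ be that matrix with this entry set to zero. Since $\|z\|^2-\phi_1^2\le K_0/K$ and $\mathbb E\|z\|^2\le2$,

$$
\mathbb E\|\Delta\|_F^2\le\frac1n\,\mathbb E\big(\|z\|^4-\phi_1^4\big)\le\frac{4K_0}{Kn}.
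$$

By Markov's inequality we can fix $K$, independently of $n$ and $m$, so that $\mathbb P(\|\Delta\|\ge\varepsilon/3)\le\beta$.

The variable $\xi$ is the average of the centered variables $\phi_1^2(X_a)-1$, whose variance is at most $V$. The scalar central limit theorem and the Gaussian bound $\mathbb P(|G|\ge x)\le e^{-x^2/2}$ give $\mathbb P(|\xi|\ge2\varepsilon/3)\le\alpha^2+\beta$ for large $n$.

For large $n$ we also have (8) and $3K/n\le\varepsilon\lambda$. With $m$ chosen by Lemma 3, (9) fails with probability at most $\alpha^2+3\beta<\alpha$. The deterministic part of Section A.4 bounds the errors by $2\varepsilon\lambda$, which implies the theorem. ∎

To justify Remark 2, note that all three errors are at most $2$, because $0\le W\le1$. If (7) fails, the bound in Proposition 6 exceeds $\lambda g/(2K)$. After multiplication by $4K/(\lambda g)\ge1$, that bound therefore holds for all $n$ and $\alpha$.

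### A.6 Proof of Theorem 2

By the hypothesis on the diagonal and the argument of Section A.1, $T^{(m)}\to T_n$ in probability for fixed $n$. The moduli of the eigenvalues are singular values, so they are $1$-Lipschitz in operator norm. It thus suffices to treat $T^{(m)}$ for large $m$, with constants independent of $m$. If $i$ exceeds the rank of $W$, both eigenvalues vanish. We may therefore assume $\lambda_i\ne0$ and $m\ge i$.

*The bound $f(i)$.* For $q<i$, the matrix $T^{(q)}$ has rank at most $q$, and $T^{(m)}-T^{(q)}$ has expected trace norm at most $\sum_{k>q}|\lambda_k|$. Hence

$$
\mathbb E|\lambda_i(T^{(m)})|\le\frac1{i-q}\sum_{k>q}|\lambda_k|.
$$

Take $q=\lfloor i/2\rfloor$ under $\mathrm H_1$ and $q=i-1$ otherwise. The right side is $\lesssim f(i)$, and Markov's inequality gives an error $\lesssim_\alpha f(i)$.

*The bound $f(i)\sqrt{v(i)/n}$, when $v(i)\le n$.* Put $\rho=Cf(i)\ge|\lambda_i|$. Take $w_k=1$ for $k\le i$ and $w_k=|\lambda_k|/\rho$ for $k>i$. We claim that

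$$
\big||\lambda_i(T^{(m)})|-|\lambda_i|\big|\le2\eta\rho. \tag{11}
$$

For the upper bound let $t=|\lambda_i|+\eta\rho$. If $k\ge i$ and $\lambda_k>0$, then $w_k/\lambda_k\ge1/\rho$, so $d_k(t)\le-\eta$. By (5), $N(T^{(m)},t)\le\#\{k<i:\lambda_k>0\}$. Adding the corresponding bound for $-T^{(m)}$ gives $|\lambda_i(T^{(m)})|\le t$.

The lower bound is trivial unless $|\lambda_i|>2\eta\rho$, in which case $\eta<\frac12$. Let $\eta\rho<t<|\lambda_i|-\eta\rho$. For $k\le i$ we have $d_k(t)\ge1-t/|\lambda_i|>\eta$. For $k>i$ with $\lambda_k<0$ we have $d_k(t)>t/\rho>\eta$. By (5), $N(T^{(m)},t)\ge\#\{k\le i:\lambda_k>0\}$. Adding over both signs gives $|\lambda_i(T^{(m)})|>t$. Letting $t$ increase to $|\lambda_i|-\eta\rho$ proves (11).

It remains to show that $\eta\lesssim_\alpha\sqrt{v(i)/n}$ with the required probability. Under $\mathrm H_1$ or $\mathrm H_2$, we have $\|z\|^2\lesssim i^{2s+1}$ and $\sum_kw_k\lesssim i$, so this follows from Lemma 5.

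Under $\mathrm H_3$, we have $w_k\le\min\{1,e^{-\delta(k-i)}\}$ and $\mathbb E\,\phi_k^2\phi_l^2\le\|\phi_k\|_\infty^2$. Therefore

$$
n\,\mathbb E\eta^2\le2\sum_kw_k\|\phi_k\|_\infty^2\sum_{l\ge k}w_l
\lesssim\sum_{k\le i}(i-k+1)e^{2sk}+\sum_{k>i}e^{2sk-\delta(k-i)}\lesssim e^{2si},
$$

and Markov's inequality completes the proof. ∎
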